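# What Survives State-Conditional Alignment: Existence, Capacity and Closed-Loop Cost of Aligned Encoders

Claude

*Autonomous unpublished manuscript*

## Abstract

We study encoders whose latent has the same law, at every state, under two linear-Gaussian observation models. The encoder may be nonlinear and randomized, but it is not told the domain. We first give an algebraic test, complete outside one explicit boundary case, for whether such an encoder can estimate the state with bounded error. For generic models it can exactly when the observation has at least twice the dimension of the state. When the observation is only a noisy copy of the state, aligned encoders solve a wave equation, and we determine their capacity up to an additive constant. Finally, for an unstable scalar plant, we find the sharp exponent relating on-policy imitation loss to on-policy alignment loss.

## 1 Introduction

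A visuomotor policy trained in one environment often fails in another that merely looks different. Liu and Cao [1] address this with State-Conditional Adversarial Learning (SCAL), which trains a shared encoder so that the latent, given the state, is distributed identically in both domains. They call such an encoder *aligned* and prove that it gives equal source and target imitation losses.

Equal losses need not be small, since a constant encoder is aligned. The closest existing analyses assume that useful invariant features exist [2, 3], restrict the encoder to be linear [4], or give it the domain label [7, 8]. None of these settles the case of a shared neural encoder.

In this paper we ask: **how much can an aligned encoder know about the state?** We answer in the linear-Gaussian model used in the appendix of [1]. That appendix recommends normalizing the domains to make them close. We find that closeness does not govern the answer. Very different domains can be aligned with bounded error, while arbitrarily close ones can force the encoder to discard everything.

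The main contributions are:

- We characterize when an aligned encoder can retain the whole state, and we construct one (Theorem 4.1).
- For noisy copies of the state, we describe all aligned encoders and show that nonlinearity adds only a bounded amount of information (Theorem 4.2).
- We determine the closed-loop cost of approximate alignment for an unstable scalar plant (Theorem 4.3).

## 2 Problem Formulation

### 2.1 Definitions and Objective

Following [1], the system is $x_{k+1}=f(x_k,u_k)$, with observations $y_k\sim e_j(\cdot\mid x_k)$ in domain $j\in\{s,t\}$. An **encoder** is any Markov kernel $E(dl\mid y)$, shared by both domains and applied independently at each step. A measurable head maps the latent $l_k$ to the action $u_k$. Write $p_j(\cdot\mid x)$ for the law of $l$ given $x$.

For expert actions $u_k^\star$ and a discount $\gamma\in(0,1)$, the imitation and alignment losses are

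$$\mathcal J_j=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb E_j|u_k-u_k^\star|^2,$$

$$L=(1-\gamma)\sum_{k\ge0}\gamma^k\,\mathbb E_s\,d_{\rm KL}\big(p_s(\cdot\mid x_k)\,\|\,p_t(\cdot\mid x_k)\big).$$

**Definition 2.1.** An encoder is **aligned** if $p_s(\cdot\mid x)=p_t(\cdot\mid x)$ for all $x$. It is **faithful** if some readout $\hat x(l)$ satisfies $\sup_x\mathbb E_s[|\hat x(l)-x|^2\mid x]<\infty$. The pair $(e_s,e_t)$ is **alignable** if some encoder is both.

For an alignable pair and a Lipschitz state-feedback expert, applying the expert to $\hat x$ gives $L=0$ and $\mathcal J_s=\mathcal J_t\le C$. The constant does not depend on the dynamics, the initial law or $\gamma$.

### 2.2 Observation Models

Throughout, $x\in\mathbb R^d$, $y\in\mathbb R^n$, and

$$e_j(\cdot\mid x)=N(W_jx+b_j,\Sigma_j),$$

with $W_j$ injective and $\Sigma_j\succ0$. Each domain on its own therefore has a faithful linear encoder. Put

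$$\beta=b_s-b_t,\qquad Q=\Sigma_s-\Sigma_t.$$

The functions $x\mapsto p_j(A\mid x)$ are real analytic. Hence $L=0$ is equivalent to alignment whenever $x_0$ has a density.

## 3 Related Works

### 3.1 Conditional Invariance

Gong et al. [2] and Wu et al. [3] derive transfer guarantees assuming that useful conditionally invariant components exist. Chen et al. [4] analyze linear feature matching in a Gaussian model with binary labels. We decide existence over all encoders, for a continuous state.

### 3.2 Equalized Odds

Alignment is equalized odds [5], with the domain as protected attribute and the state as label. Woodworth et al. [6] show that linear predictors are optimal when features, label and attribute are jointly Gaussian. In that model the gain and the noise covariance cannot depend on the attribute.

The closest constructions are those of Ritov, Sun and Zhao [7] and of Tang and Zhang [8]. The former equalize Gaussian scores by adding group-dependent noise. The latter prove that nontrivial randomized predictors exist. Both use the attribute as an input, whereas our encoder must achieve exact equality from the observation alone.

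### 3.3 Borrowed Techniques

Correcting a randomized rule by a small bounded function with prescribed expectations is an idea from the theory of similar tests [9, 10]. We also use balance in gain graphs [11] and Hunt–Stein averaging [12]. The exchange of covariances in Theorem 4.2 is a Gaussian form of Ásgeirsson's mean value theorem [13]. Theorem 4.3 is in the spirit of data-rate theorems [14], and its controller is event-triggered [15].

## 4 What Survives Alignment

### 4.1 Alignable Pairs

Define

$$V=\operatorname{ran}W_s\cap\operatorname{ran}W_t,\qquad \mathcal N=\ker(W_s-W_t)^\top,\qquad \mathcal N_0=\mathcal N\cap V^\perp .$$

Thus $V$ contains the image directions that the state can excite in both domains. The space $\mathcal N$ contains the linear features that respond to the state identically in both.

**Definition 4.1.** The pair is **aliased** if $W_sx=W_tx'$ for some $x\ne x'$.

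**Definition 4.2.** A **camouflage** is a vector $\mu\in\mathbb R^d$ and a symmetric matrix $M$ such that, on $V^\perp$:

- the two vectors $b_j+W_j\mu$ define the same linear form;
- the two matrices $\Sigma_j+W_jMW_j^\top$ define the same positive semidefinite quadratic form $S$.

It is **regular** if $S$ is positive definite, which includes the case $V^\perp=0$.

If $M\succeq0$, a camouflage is a state distribution $N(\mu,M)$ under which the domains look identical outside $V$. The definition also allows $M$ to have negative eigenvalues.

**Theorem 4.1.**

(a) An aliased pair is not alignable.

(b) An unaliased pair with no camouflage is alignable.

(c) An unaliased pair with a camouflage is alignable if

$$\beta\perp\mathcal N,\quad\text{and}\quad \omega^\top Q\omega=0\ \text{ for all }\omega\in\mathcal N\text{ with }Q\omega\perp\mathcal N_0. \tag{1}$$

If the camouflage is regular, (1) is also necessary.

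*Proof.* See Appendix A.2.

The theorem leaves one case open: the camouflage is singular and (1) fails. This can happen only when $0<\dim V<d$.

**Corollary 4.1.**

(i) If $V=0$, the pair is alignable for all offsets and covariances. A generic pair is alignable if and only if $n\ge2d$.

(ii) Suppose $W_s=W_t$, and call the projection of $y$ onto $V^\perp$ the *background*. The pair is alignable if and only if the two background laws differ or (1) holds.

(iii) If $n>4d+6$, the encoder can be deterministic when $V=0$, and also when $W_s=W_t$ and the background laws differ.

*Proof.* See Appendix A.3.

**Remark.** If $Q$ is definite, no nonzero linear encoder is aligned, so the encoders in (i) must be nonlinear. In (ii) the background carries no information about the state, yet masking it can destroy alignability.

### 4.2 Capacity of Aligned Encoders

We next consider observations with no background. Let $\nu$ be the largest dimension of a subspace of $\beta^\perp$ on which the quadratic form $Q$ vanishes.

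**Theorem 4.2.** Let $n=d$ and $W_s=W_t=I$.

(a) An encoder is aligned if and only if every function $h(y)=E(A\mid y)$ satisfies, as a distribution,

$$h(y+\beta)=h(y),\qquad \operatorname{tr}(Q\nabla^2h)=0. \tag{2}$$

If $Q$ is definite, every aligned latent is independent of the state.

(b) For $R\ge1$,

$$\sup I(x;l)=\nu\log R+O(1),$$

where the supremum is over aligned encoders and state laws supported in $\{|x|\le R\}$. A linear encoder attains this value up to $O(1)$.

*Proof.* See Appendix A.4.

Without alignment the value is $d\log R+O(1)$. A nonsingular $Q$, however small, has $\nu\le d/2$. It therefore removes at least half of the degrees of freedom.

### 4.3 Closed-Loop Cost

SCAL penalizes $L$ rather than forcing it to vanish, and $L$ only weights states that the policy visits. The next result accounts for both facts.

**Theorem 4.3.** Let $n=d=1$, $W_s=W_t=1$ and $Q\ne0$. Consider

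$$x_{k+1}=ax_k+u_k,\qquad x_0\sim N(0,1),\qquad u_k^\star=-ax_k,$$

with $a>1$ and $\gamma=a^{-\kappa}$, where $0<\kappa<2$. Put $r=1$ if $\beta\ne0$, and $r=2$ if $\beta=0$. Then, over all encoders and heads,

$$\inf\{\mathcal J_s: L\le\eta\}=\eta^{-\frac{2-\kappa}{2r+\kappa}+o(1)}\qquad(\eta\to0).$$

Consequently the optimal value of the SCAL objective satisfies

$$\inf(\mathcal J_s+\lambda L)=\lambda^{\frac{2-\kappa}{2r+2}+o(1)}\qquad(\lambda\to\infty).$$

*Proof.* See Appendix A.5.

**Remark.** The unaligned policy $u=-ay$ has the finite losses $\mathcal J_j=a^2(b_j^2+\Sigma_j)$, so the divergence is caused by alignment alone. For $\kappa>2$, the zero policy already has finite loss.

## 5 Proposed Construction

Let $\varphi_j(\omega)=\exp(i\omega\cdot b_j-\frac12\omega^\top\Sigma_j\omega)$. Then $\varphi_s/\varphi_t=e^\psi$, where

$$\psi(\omega)=i\omega\cdot\beta-\tfrac12\omega^\top Q\omega .$$

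Write $(\Delta h)(x)=\mathbb E_s[h(y)\mid x]-\mathbb E_t[h(y)\mid x]$. The construction rests on the identity

$$\Delta e^{i\omega\cdot y}=\varphi_s(\omega)e^{iW_s^\top\omega\cdot x}-\varphi_t(\omega)e^{iW_t^\top\omega\cdot x}. \tag{3}$$

For an unaliased pair, the linear map $W_sx+W_tx'\mapsto x+x'$ is well defined. Extend it to a matrix $G$, so that $GW_s=GW_t=I$. The encoder $Gy$ is faithful. We align it by adding noise whose shape depends slightly on $y$.

Call a finite or countable sum $h_\xi(y)=\sum_m\theta_m(\xi)e^{i\omega_m\cdot y}$ **admissible** if the $\theta_m$ are holomorphic on a common neighborhood of $0\in\mathbb C^d$ and $\sum_m\sup|\theta_m|<\infty$.

**Lemma 5.1.** Suppose $h_\xi$ is admissible, all $\theta_m(0)=0$, and

$$\Delta\big[(1+h_\xi(y))e^{i\xi\cdot Gy}\big]=0$$

for all small real $\xi$. Then, for large $\rho$, Algorithm 1 defines an aligned faithful encoder.

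*Proof.* See Appendix A.1.

We use the convention $\hat q(\xi)=\int e^{i\xi\cdot v}q(v)\,dv$. Let $\chi$ be a smooth cutoff equal to $1$ on the unit ball and $0$ outside the ball of radius $2$.

> **Algorithm 1: Exactly aligned encoder**
>
> 1. Fix a probability density $q(v)\asymp(1+|v|)^{-d-3}$ with $\hat q$ supported in the unit ball.
> 2. Define $r_m$ by $\hat r_m(\xi)=\chi(\xi)\theta_m(\xi/\rho)$.
> 3. Given $y$, form $q_y=q+\sum_m e^{i\omega_m\cdot y}\,(q*r_m)$.
> 4. Draw $v$ from the density $\operatorname{Re}q_y$ and return $l=Gy+\rho v$.

## 6 Examples

Let $d=1$, and let $v,z$ be independent standard normal variables.

| Source | Target | Conclusion |
|---|---|---|
| $x+v$ | $x+1.01v$ | Every aligned latent is independent of $x$. |
| $(x+v,\ z)$ | $(x+1.01v,\ z+0.01)$ | Alignable, but not linearly. |
| $(x+v,\ z)$ | $(10v,\ x+10z)$ | Alignable, but not linearly. |
| $(x+v,\ z)$ | $(x+v+z,\ z)$ | Alignable, using $l=y_1-y_2/2$. |
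| $(x+v,\ z)$ | $(1.01x+v,\ z+10)$ | Aliased, so not alignable. |

For the plant of Theorem 4.3, every aligned policy in the first row has infinite loss. The second row adds one pixel unrelated to the state, and an aligned policy with finite loss then exists.

## 7 Future Works

The singular case of Theorem 4.1 and the multivariable form of Theorem 4.3 remain open. Our construction assumes known observation models and does not optimize its error constant. Learning it from a small off-policy buffer is a further problem.

## Appendix

Positive constants $c,C$ may change from line to line.

### A.1 Proof of Lemma 5.1

To obtain $q$, convolve $(1+|v|)^{-d-3}$ with a nonzero nonnegative Schwartz function whose spectrum lies in the unit ball, and normalize.

By Cauchy's estimates and $\theta_m(0)=0$, the derivatives of $\hat r_m$ of orders $0$ through $2d+4$ are $O(\rho^{-1}\sup|\theta_m|)$. Therefore

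$$\sum_m|q*r_m|\le Cq\sum_m\int(1+|v|)^{d+3}|r_m(v)|\,dv\le Cq/\rho .$$

For large $\rho$ this gives $q/2\le\operatorname{Re}q_y\le3q/2$. Also $\int q_y=1$, because $\hat r_m(0)=0$. So $\operatorname{Re}q_y$ is a density with uniformly bounded second moment. Since $l-x=G(y-W_sx)+\rho v$, the encoder is faithful.

The complex kernel $K(l\mid y)=\rho^{-d}q_y((l-Gy)/\rho)$ has Fourier transform in $l$ equal to

$$\hat q(\rho\xi)\,(1+h_\xi(y))\,e^{i\xi\cdot Gy}.$$

This is zero for $|\xi|>1/\rho$. For the remaining $\xi$ it is annihilated by $\Delta$. Hence $\Delta K=0$. The operator $\Delta$ is real, so $\Delta\operatorname{Re}K=0$, which is alignment. ∎

### A.2 Proof of Theorem 4.1

**Part (a).** Let $W_sx=W_tx'$ with $x\neq x'$. The laws $e_s(\cdot\mid Rx)$ and $e_t(\cdot\mid Rx')$ are translates, by the same vector, of two fixed nondegenerate Gaussians. Their total variation distance is thus a constant below $1$.

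For an aligned faithful encoder, consider the event $|\hat x-Rx|<R|x-x'|/2$. As $R\to\infty$, its probability tends to $1$ under the first law and to $0$ under the second. This is a contradiction.

**Linear algebra for unaliased pairs.** Let $X_0=\ker(W_s-W_t)$, so that $V=W_sX_0=W_tX_0$. We claim that

$$V^\perp\to X_0^\perp\times X_0^\perp,\qquad\omega\mapsto(W_s^\top\omega,\,W_t^\top\omega)$$

is onto. If $(x,x')\in X_0^\perp\times X_0^\perp$ is orthogonal to the image, then $W_sx+W_tx'=W_sx^\circ$ for some $x^\circ\in X_0$. Absence of aliasing gives $x-x^\circ=-x'\in X_0$, whence $x=x'=0$.

Regard $\omega\in V^\perp$ as an **edge** from $W_s^\top\omega$ to $W_t^\top\omega$. By surjectivity, there are linear maps $P_s,P_t:X_0^\perp\to V^\perp$ such that $P_s\alpha$ goes from $\alpha$ to $0$ and $P_t\alpha$ goes from $0$ to $\alpha$.

**Part (b).** It suffices to find an admissible $g_\xi$ with

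$$\Delta[g_\xi(y)e^{i\xi\cdot Gy}]=e^{i\xi\cdot x}. \tag{4}$$

Indeed, Lemma 5.1 then applies to $h_\xi=-(\varphi_s-\varphi_t)(G^\top\xi)\,g_\xi$.

Consider a walk $0=\alpha_0,\alpha_1,\dots$ along edges $\omega_1,\omega_2,\dots$, each traversed in either direction. For a forward step let $(A_m,B_m)=(\varphi_s,\varphi_t)(\omega_m+G^\top\xi)$. For a backward step swap the two. Set

$$\Gamma_m=\prod_{m'\le m}\frac{B_{m'}}{A_{m'}},\qquad\theta_m=\pm\frac{\Gamma_{m-1}}{A_m},$$

with the plus sign for forward steps. By (3), the following sum telescopes:

$$\Delta\Big[\sum_{m\le N}\theta_me^{i\omega_m\cdot y}e^{i\xi\cdot Gy}\Big]=e^{i\xi\cdot x}\big(1-\Gamma_Ne^{i\alpha_N\cdot x}\big). \tag{5}$$

Every edge $\omega$, from $\alpha$ to $\alpha'$, lies in the closed forward walk $P_t\alpha,\ \omega,\ P_s\alpha'$.

*Case 1: one of these triangles has $\Gamma_3(0)\ne1$.* Dividing (5) by $1-\Gamma_3(\xi)$ gives (4).

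*Case 2: all of them have $\Gamma_3(0)=1$.* Then $\psi(P_t\alpha)+\psi(\omega)+\psi(P_s\alpha')$ lies in $2\pi i\mathbb Z$. By continuity in $\omega$, it is zero. Taking $\omega=P_s\alpha$ shows that $\psi(P_s\alpha)=-\psi(P_t\alpha)$.

Write $F(\alpha)=\psi(P_t\alpha)$ in the form $i\alpha\cdot\mu-\frac12\alpha^\top M\alpha$. We obtain

$$\psi(\omega)=F(W_t^\top\omega)-F(W_s^\top\omega)\qquad(\omega\in V^\perp). \tag{6}$$

Thus $(\mu,M)$ meets every requirement of Definition 4.2 except possibly $S\succeq0$. Since there is no camouflage, some edge $\omega$, from $\alpha$ to $\alpha'$, has $S(\omega)<0$.

For $T>1$ close to $1$, the edge $\tilde\omega=\omega+(T-1)P_s\alpha$ goes from $T\alpha$ to $\alpha'$ and also has $S(\tilde\omega)<0$. Take the infinite walk that first uses $P_t\alpha$ and then, for $p=0,1,\dots$, uses $T^p\omega$ forward and $T^p\tilde\omega$ backward.

By (6), $\Gamma_m(0)=e^{-F(\alpha_m)}$. By the definition of $S$, $|A_m(0)e^{F(\alpha_{m-1})}|=e^{-S(\omega_m)/2}$. Hence

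$$|\theta_m(0)|=e^{S(\omega_m)/2}\le e^{-cT^m}\qquad(m\ge2).$$

For complex $|\xi|\le1$,

$$\left|\frac{\theta_m(\xi)}{\theta_m(0)}\right|\le\exp\Big(C\sum_{m'\le m}(1+|\omega_{m'}|)\Big)\le e^{CT^{m/2}}.$$

The series is therefore admissible. For small real $\xi$ we have $|\Gamma_N|=|\theta_NB_N|\le|\theta_N|\to0$. Letting $N\to\infty$ in (5) gives (4).

**Part (c), sufficiency.** A camouflage forces $\psi=0$ on $\mathcal N_0$. Let $\omega_1,\dots,\omega_N$ be a basis of $\mathcal N_0$, and let $\omega_0=0$. Since $G^\top\xi\in\mathcal N$ and $\beta\perp\mathcal N$,

$$\psi(\omega_m+G^\top\xi)=\psi_0(\xi)+\ell_m(\xi),$$

where $\psi_0=-\frac12\xi^\top GQG^\top\xi$ and $\ell_m=-\omega_m^\top QG^\top\xi$.

By (1), the quadratic form $\psi_0$ vanishes on the common kernel of the $\ell_m$. So $\psi_0=\sum_{m\ge1}\ell_m'\ell_m$ for some linear forms $\ell'_m$. Equivalently,

$$\Big(1+\sum_{m\ge1}\ell_m'\Big)\psi_0-\sum_{m\ge1}\ell_m'(\psi_0+\ell_m)=0 .$$

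By (3),

$$\Delta e^{i(\omega_m+G^\top\xi)\cdot y}=U_m(\xi)\,(\psi_0+\ell_m)\,e^{i\xi\cdot x},$$

with $U_m$ holomorphic and $U_m(0)=\varphi_t(\omega_m)\ne0$. Lemma 5.1 now applies with $\theta_0=\sum_{m\ge1}\ell_m'$ and $\theta_m=-\ell_m'U_0/U_m$ for $m\ge1$.

**Part (c), necessity.** Let $(\mu,M)$ be regular, and take an aligned faithful encoder. We may assume $l=\hat x$. Fix $\omega\in\mathcal N$ and put $\xi=W_j^\top\omega$. For $\omega\in\mathcal N_0$, both claims in (1) follow from the camouflage. Otherwise, choose $x^\circ\in X_0$ with $\xi\cdot x^\circ=1$.

*Step 1: change the noise.* Put

$$b_j'=b_j+W_j\mu,\qquad\Sigma_j'=\Sigma_j+W_jMW_j^\top,\qquad Q'=\Sigma'_s-\Sigma_t'.$$

The forms $b_s'-b_t'$ and $Q'$ agree with $\beta$ and $Q$ on $\mathcal N$.

Suppose $Q\omega\perp\mathcal N_0$. Then $\zeta\mapsto\zeta^\top Q'\omega$ vanishes on $\mathcal N_0$, so on $V^\perp$ it equals $-\zeta^\top(W_s-W_t)v$ for some $v$. Adding $x^\circ v^\top+v(x^\circ)^\top$ to $M$ preserves the camouflage and makes $Q'\omega\perp V^\perp$. We make this change whenever $Q\omega\perp\mathcal N_0$.

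Next add to $M$ a large multiple of the projection onto $X_0$. This changes neither $S$ nor $Q'$. Since $S\succ0$, it makes both $\Sigma'_j$ positive definite.

The encoder is also aligned for the primed models. To see this, write $M=M_+-M_-$ with $M_\pm\succ0$. Perturbing the state by $N(\mu,M_+)$ in the old models gives the same observation laws as perturbing it by $N(0,M_-)$ in the primed ones. Gaussian convolution is injective on bounded continuous functions, which proves the claim.

The errors $l-x$ remain tight uniformly in $x$. This is because the new noise has a fixed integrable density with respect to the old noise.

*Step 2: average over $X_0$.* In the primed models write $y=W_jx+\epsilon_j$, and let $z$ be the projection of $y$ onto $V^\perp$. For $x\in X_0$, the law of $z$ depends on neither $x$ nor $j$.

For $\tau>0$ define $H_\tau(y)=\mathbb E[e^{i\tau\xi\cdot l}\mid y]\,e^{-i\tau\omega\cdot y}$. Then $|H_\tau|\le1$, and

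$$\mathbb E_j[e^{i\tau\xi\cdot(l-x)}\mid x]=\mathbb E\big[H_\tau(W_jx+\epsilon_j)\,e^{i\tau\omega\cdot\epsilon_j}\big].$$

Average $H_\tau$ over translations by growing balls in $V$, and take a weak-* subsequential limit in $L^\infty$. The limit is invariant under $V$, so it is a function $\bar H_\tau(z)$ with $|\bar H_\tau|\le1$. By alignment, $\mathbb E[\bar H_\tau(z)e^{i\tau\omega\cdot\epsilon_j}]$ does not depend on $j$. By tightness, it tends to $1$ as $\tau\to0$.

*Step 3: compare conditional moments.* Given $z$, the variable $\omega\cdot\epsilon_j$ is normal with an affine mean $m_j(z)$ and a constant variance $v_j$. Put $g_\tau=\bar H_\tau e^{i\tau m_s-\tau^2v_s/2}$. Since $|g_\tau|\le1$ and $\mathbb Eg_\tau\to1$, we have $g_\tau\to1$ in $L^2$. Step 2 gives

$$\mathbb E\Big[g_\tau\Big(1-e^{-i\tau(m_s-m_t)+\tau^2(v_s-v_t)/2}\Big)\Big]=0. \tag{7}$$

Divide by $\tau$ and let $\tau\to0$. This yields $\omega\cdot\beta=\mathbb E(m_s-m_t)=0$.

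If $Q\omega\perp\mathcal N_0$, Step 1 made the covariance of $\omega\cdot\epsilon_j$ with $z$ independent of $j$. Hence $m_s=m_t$ and $v_s-v_t=\omega^\top Q\omega$. For small $\tau$, (7) then forces $\omega^\top Q\omega=0$. ∎

### A.3 Proof of Corollary 4.1

(i) If $V=0$, the pair is unaliased and $\mathcal N_0=\mathcal N$. Any camouflage therefore implies (1), so part (b) or (c) applies. For $n\ge2d$, generic pairs have $V=0$. For $n<2d$ we have $V\ne0$, while $W_s-W_t$ is generically injective, so generic pairs are aliased.

(ii) Here $W_j^\top=0$ on $V^\perp$. A camouflage exists exactly when the background laws agree, and it is then regular.

(iii) If $V=0$ and (6) holds, then $\psi=0$ on $\mathcal N$, so $Gy$ is already aligned. If the backgrounds differ, (6) cannot hold. It remains to treat Case 1 of part (b), where the encoder reads at most $d+3$ linear functionals of $y$.

Choose $\zeta\ne0$ with $\zeta^\top W_j=0$ and with $\zeta\cdot y$ uncorrelated with those functionals, given $x$, in both domains. These are at most $4d+6$ linear constraints. Given $x$, the variable $\zeta\cdot y$ is then independent of what the encoder reads, and its two laws do not depend on $x$.

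By Lyapunov's convexity theorem, any measurable set can be split so as to halve two atomless measures simultaneously. Repeated halving gives a function of $\zeta\cdot y$ that is uniform on $[0,1]$ in both domains. Use it as the random seed. ∎

### A.4 Proof of Theorem 4.2

**Part (a).** Write $h(y)=\int e^{i\omega\cdot y}\tilde h(\omega)\,d\omega$ in the sense of distributions. By (3), $\Delta h=0$ is equivalent to $(e^\psi-1)\tilde h=0$.

If this holds, $\tilde h$ is supported where $\omega^\top Q\omega=0$ and $e^{i\omega\cdot\beta}=1$. Let $h_1$ be the convolution of $h$ with a Schwartz function of compact spectrum. Then $\tilde h_1$ has compact support and some finite order $N$. Such a distribution is annihilated by every smooth function whose derivatives through order $N$ vanish on its support [16, Theorem 2.3.3]. Thus

$$(e^{i\omega\cdot\beta}-1)^{N+1}\tilde h_1=0.$$

It follows that $m\mapsto h_1(y+m\beta)$ is a polynomial on $\mathbb Z$. It is bounded, hence constant. Letting the Schwartz function run through an approximate identity shows that $h$ is $\beta$-periodic.

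For periodic $h$, the equation becomes $(e^{-\omega^\top Q\omega/2}-1)\tilde h=0$. This is equivalent to $(\omega^\top Q\omega)\tilde h=0$, because $(e^{-u}-1)/u$ is smooth and nonzero on $\mathbb R$. This proves both directions.

If $Q$ is definite, $\tilde h$ is supported at $0$. Then $h$ is a bounded polynomial, and so it is constant.

**Part (b), lower bound.** Let $l$ be the orthogonal projection of $y$ onto a $\nu$-dimensional subspace of $\beta^\perp$ on which $Q$ vanishes. This encoder is aligned. For $x$ uniform on the ball of radius $R$ in that subspace, $I(x;l)\ge\nu\log R-C$.

**Part (b), upper bound.** Let $\Lambda(x,P)$ be the latent law when $y\sim N(x,P)$. The second equation in (2) implies

$$\Lambda(x,P)=\Lambda(x,P+\tau Q) \tag{8}$$

whenever both covariances are positive definite.

First suppose $\beta=0$. Changing the sign of $Q$ if needed, assume that it has no more positive than negative eigenvalues. The projection $\Pi$ onto its nonnegative eigenspaces then has rank $\nu$. For a small fixed $\varepsilon>0$, we have $\Pi-\varepsilon Q\succ0$. Put

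$$P=\Sigma_s+R^2\Pi,\qquad P'=P-\varepsilon R^2Q.$$

Since $P\succeq\Sigma_s$ and $\det P\le CR^{2\nu}$, comparing densities gives $N(x,\Sigma_s)\le CR^\nu N(x,P)$. Since $P'\succeq cR^2I$, we also have $N(x,P')\le CN(0,2P')$ for $|x|\le R$. By (8),

$$\Lambda(x,\Sigma_s)\le CR^\nu\Lambda(x,P)=CR^\nu\Lambda(x,P')\le CR^\nu\Lambda(0,2P').$$

The last law does not depend on $x$. Therefore

$$I(x;l)\le\mathbb E\,d_{\rm KL}\big(\Lambda(x,\Sigma_s)\,\|\,\Lambda(0,2P')\big)\le\nu\log R+C.$$

For $\beta\ne0$, define $\bar E(A\mid y)=\int_0^1E(A\mid y+\tau\beta)\,d\tau$, with latent laws $\bar\Lambda$. By (2), $\bar E(A\mid\cdot)$ depends only on the projection onto $\beta^\perp$, and it solves the wave equation for $Q|_{\beta^\perp}$. Since

$$N(x,\Sigma_s)\le C\int_0^1N(x+\tau\beta,2\Sigma_s)\,d\tau,$$

we have $\Lambda(x,\Sigma_s)\le C\bar\Lambda(x,2\Sigma_s)$. The preceding domination argument, applied to $\bar E$ on $\beta^\perp$, finishes the proof. ∎

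### A.5 Proof of Theorem 4.3

Here $u_k-u_k^\star=x_{k+1}$. Write $\langle x\rangle=\sqrt{1+x^2}$.

**Part A: upper bound.** For $\rho\ge1$, define the gate

$$g(y)=\frac{\langle y\rangle^6}{\rho^6+\langle y\rangle^6}.$$

With probability $1-g(y)$, output $l=\emptyset$ and $u=0$. Otherwise output $l=y+\rho v$ and $u=-al$, with $v$ standard logistic.

Uniformly in $\rho$, the functions $\log g$ and $\log(1-g)$ are Lipschitz, and

$$|g^{(m)}|\le Cg(1-g)\langle y\rangle^{-m}\quad(m=1,2),\qquad g\le(\langle y\rangle/\rho)^p\quad(0\le p\le6).$$

The first two derivatives of the logistic density are bounded by multiples of the density. So the encoder density, relative to Lebesgue measure plus an atom at $\emptyset$, satisfies $|\partial_y\log E|\le C$ and

$$\int\frac{|\partial_y^rE(l\mid y)|^2}{E(l\mid y)}\,dl\le Cg(y)\big(\langle y\rangle^{-2r}+\rho^{-2r}\big)\le C\rho^{-2r-2}\langle y\rangle^2 .$$

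The two noise densities have equal moments below order $r$. Their difference is thus the $r$-th derivative of a function with Gaussian decay. Integration by parts gives

$$p_s(l\mid x)-p_t(l\mid x)=\int\partial_y^rE(l\mid x+h)\,K(h)\,dh$$

for a fixed $K$ with Gaussian decay. Also $p_t(l\mid x)\ge ce^{-C|h|}E(l\mid x+h)$. The KL divergence is at most the chi-square divergence, so Cauchy–Schwarz yields

$$d_{\rm KL}\big(p_s(\cdot\mid x)\,\|\,p_t(\cdot\mid x)\big)\le C\rho^{-2r-2}\langle x\rangle^2. \tag{9}$$

For the state,

$$\mathbb E_s[x_{k+1}^2\mid x_k]\le Cx_k^2(1-g(x_k))+C\rho^2g(x_k)\le C\min(\rho^2,\langle x_k\rangle^2).$$

Until the gate first opens, $x_k=a^kx_0$. By a union bound, it opens before time $k$ with probability at most $Ca^{2k}/\rho^2$. Splitting on this event gives $\mathbb E_sx_{k+1}^2\le C\min(\rho^2,a^{2k})$. Summing over $k$ and using (9),

$$\mathcal J_s\le C\rho^{2-\kappa},\qquad L\le C\rho^{-2r-\kappa}. \tag{10}$$

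**Part B: lower bound.** Take any policy with $L\le\eta$. Let $\pi(y)$ be its action law given $y$, and $\mathsf c_j(x)$ its action law given $x$. Write $\|\cdot\|$ for the total variation norm of a signed measure. The map $\mathsf c_s$ is smooth in this norm.

Put $\tau(x)=\|\mathsf c_s(x)-\mathsf c_t(x)\|\le2$, and let $\mu_k$ be the source law of $x_k$. Data processing, Pinsker's inequality and Jensen's inequality give

$$\int\tau\,d\mu_k\le Ca^{\kappa k/2}\sqrt\eta. \tag{11}$$

Fix a small $\delta>0$ and put $\vartheta=1-\delta$, with $a\vartheta^2>1$. Constants below may depend on $\delta$, but not on the policy or on $\eta$.

*Step 1: misalignment controls the $r$-th derivative.* Since $Q\ne0$, the function $1-e^{-\psi}$ vanishes on $\mathbb R$ only at $0$, and there to order exactly $r$. Its reciprocal and all derivatives of the reciprocal are bounded at infinity.

For $\Omega\ge1$, let $K_\Omega$ and $R_\Omega$ be the convolution kernels with multipliers

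$$\frac{(i\omega)^r\chi(\omega/\Omega)}{1-e^{-\psi(\omega)}}\qquad\text{and}\qquad(i\omega)^r\big(1-\chi(\omega/\Omega)\big)\varphi_s(\omega).$$

Then $\mathsf c_s^{(r)}=K_\Omega*(\mathsf c_s-\mathsf c_t)+R_\Omega*\pi$. For every $N$,

$$|K_\Omega(h)|\le C_N\Omega^3\langle h\rangle^{-N},\qquad\|R_\Omega\|_{L^1}\le C_N\Omega^{-N}.$$

Given $m\in\mathbb R$ and $w\ge1$, let $I=[m-\vartheta w,m+\vartheta w]$. Take $\Omega=w^{\delta/3}$ and $N$ large. Points outside $[m-w,m+w]$ are at distance at least $\delta w$ from $I$, so

$$\int_I\|\mathsf c_s^{(r)}\|\le Cw^\delta\int_{m-w}^{m+w}\tau+Cw^{-2}. \tag{12}$$

*Step 2: a Harnack inequality.* Define the positive measure $\mathsf e=w^{r-1}\int_I|\mathsf c_s^{(r)}(x)|\,dx$. For $|z|\le\vartheta$,

$$\mathsf c_s(m+wz)\ge(1-|z|/\vartheta)\,\mathsf c_s(m)-\mathsf e .$$

For $r=1$, this follows by integrating the derivative. For $r=2$, interpolate linearly between $m$ and the endpoint of $I$ on the side of $z$. The measure $\mathsf c_s$ is nonnegative at that endpoint, and the interpolation error is at most $\mathsf e$.

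Let $\mathsf n_{m,w}=(\mathsf c_s(m)-\mathsf e/\delta)_+$, which is continuous in $m$. For $|z|\le\vartheta^2$ we have $1-|z|/\vartheta\ge\delta$. Together with $\mathsf c_s\ge0$ and (12), this gives

$$\mathsf c_s(m+wz)\ge(1-|z|/\vartheta)\,\mathsf n_{m,w}\qquad(|z|\le\vartheta^2), \tag{13}$$

$$\|\mathsf n_{m,w}\|\ge1-\frac Cw-Cw^{r-1+\delta}\int_{m-w}^{m+w}\tau. \tag{14}$$

*Step 3: a family of densities preserved by one step.* Let $q_{m,w}$ be the probability density proportional to $e^{-B(x-m)^2/w^2}$ on $[m-w,m+w]$. Choose $B$ so large that

$$e^{-Bz^2}(1-|z|/\vartheta)\ge\vartheta e^{-Bz^2/\vartheta^4}\qquad(|z|\le\vartheta^2).$$

For $|z|\le\vartheta\delta$ this holds for every $B>0$. For the remaining $z$, it suffices that $e^{-B\vartheta^2\delta^2(\vartheta^{-4}-1)}\le\delta$. By (13),

$$q_{m,w}(x)\,\mathsf c_s(x)\ge\vartheta^3\,q_{m,\vartheta^2w}(x)\,\mathsf n_{m,w}. \tag{15}$$

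The right side is a product measure in state and action. Under it, given $u$, the next state has density $q_{am+u,\,a\vartheta^2w}$.

*Step 4: iteration.* Fix $w_0\ge1$ with $C/w_0\le\delta$ in (14), and put $w_k=(a\vartheta^2)^kw_0$. The initial law dominates $Z_0q_{0,w_0}$ for some constant $Z_0>0$.

By (15) and induction, $\mu_k$ dominates a mixture of the densities $q_{m,w_k}$, of some total mass $Z_k$. Since $q_{m,w}\ge c/w$ on its support, (14) and (11) give

$$Z_{k+1}\ge\vartheta^4Z_k-Cw_k^{r+\delta}\int\tau\,d\mu_k\ge\vartheta^4Z_k-Ca^{(r+\delta+\kappa/2)k}\sqrt\eta .$$

Hence $Z_k\ge Z_0\vartheta^{5k}$ for all $k\le k^*$, where $k^*$ is the largest integer with

$$C\big(a^{r+\delta+\kappa/2}\vartheta^{-5}\big)^{k^*}\sqrt\eta\le Z_0\vartheta^4\delta .$$

Explicitly,

$$k^*=\frac{\log(1/\eta)}{(2r+\kappa+2\delta)\log a-10\log\vartheta}+O(1).$$

Every $q_{m,w}$ has second moment at least $cw^2$. For small $\eta$, therefore,

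$$\mathcal J_s\ge(1-\gamma)\gamma^{k^*-1}\mathbb E_sx_{k^*}^2\ge c\gamma^{k^*}Z_{k^*}w_{k^*}^2\ge c\big(a^{2-\kappa}\vartheta^9\big)^{k^*}.$$

Letting $\eta\to0$ and then $\delta\to0$ gives the exponent $(2-\kappa)/(2r+\kappa)$, which matches (10).

**Conclusion.** For the penalized objective, take $\rho=\lambda^{1/(2r+2)}$ in (10) to obtain the upper bound. For the lower bound, put $\eta=\lambda^{-(2r+\kappa)/(2r+2)}$. If $L>\eta$, then $\lambda L>\lambda^{(2-\kappa)/(2r+2)}$. Otherwise Part B bounds $\mathcal J_s$ below with the same exponent. ∎
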